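# Temporal Decomposition of Randomly Perturbed Integer Dynamic Optimization Can Require Superpolynomial Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overlapping temporal decomposition for long-horizon problems whose state consists of $n$ binary variables. Transition costs lie in $[0,L]$, and state costs carry noise of scale $\sigma$ that is independent over time. Let $\kappa=L/\sigma$. For all large $n$ and all $\kappa\ge n^4$, we prove the existence of a mixed-integer linear program with the following properties. Its size per period is polynomial in $n$, and the cost of every binary variable has an independent Gaussian perturbation. Yet any method that sees only $\kappa^2\exp(c\sqrt{n\min\{n,\log\kappa\}})$ periods of the noise misses the first optimal decision with probability at least $1/5$. The same bound holds when each of the $2^n$ states has its own independent Gaussian perturbation. For this second model we also prove that the decomposition is exponentially accurate on every instance, and that its worst-case decay length is $2^{\Theta(n)}\kappa^2$ when $\kappa\ge2^n$.

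**Key words.** temporal decomposition, integer programming, smoothed analysis, forecast horizon

**AMS subject classifications.** 90C11, 90C39, 49M27, 60K35

## 1. Introduction

Production cost models schedule electricity generation over many thousands of periods, and their on/off decisions make them mixed-integer programs. One way to solve them in parallel is to cut the horizon into overlapping windows, solve the windows independently, and discard the buffers [1]. Other decompositions coordinate the windows through multipliers [11].

Xu and Anitescu [18] proved that the error of the overlapping scheme decays exponentially in the buffer size for box-constrained linear-quadratic problems with controllable active sets. Decay of sensitivity has since been established for smooth nonlinear programs under second-order and constraint regularity conditions [14, 16]. These results exclude integer variables, which [18] names as a direction for future work.

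We consider the problem

$$
J^*=\min_{x_1,\dots,x_N\in\{0,1\}^n}\ \sum_{k=1}^N\eta_k(x_k)+\sum_{k=2}^Nf_k(x_{k-1},x_k),\qquad 0\le f_k\le L. \tag{1.1}
$$

Here $x_k$ is the commitment in period $k$, and $f_k$ is the deterministic cost after the continuous variables of that period have been optimized. Controllability is as strong as it can be: every state is reachable from every other in one step, at a cost of at most $L$.

Without the terms $\eta_k$, ties can carry information over any distance. The natural remedy is that of smoothed analysis [17], so we take the $\eta_k$ to be random and independent over time. Our two main models are the following.

- *Linear noise:* $\eta_k(x)=\xi_k^T(x-\frac12\mathbf 1)$ with $\xi_k\sim\mathcal N(0,\sigma^2I_n)$. This perturbs the cost of each binary variable. The centering affects no decision.
- *Statewise noise:* the $2^n$ values $\eta_k(x)$ are independent $\mathcal N(0,\sigma^2)$ variables.

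Put $\kappa=L/\sigma$. There are good reasons to expect an overlap polynomial in $n$ and $\kappa$ to suffice. Two fixed schedules that disagree for $\Omega$ periods differ in cost by a random amount of order at least $\sigma\sqrt\Omega$. Switching between them costs at most $L$, so memory should be lost after about $\kappa^2$ periods. This is the argument of Imry and Ma [10], which has rigorous quantitative versions for spatial averages [6]. Perturbed binary programs also have inverse-polynomial optimality gaps [2], and belief propagation converges in polynomially many rounds on perturbed matching and flow problems [4].

We show that this expectation is false. For large $n$ and $\kappa\ge n^4$, Theorem 3.1 gives, in either noise model, a mixed-integer linear program of polynomial size per period that requires windows of length

$$
\kappa^2\exp\Big(c\sqrt{n\min\{n,\log_2\kappa\}}\Big).
$$

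For linear noise, such windows are also needed to estimate the optimal value reliably to within $\sigma/(200n)$. For statewise noise, Theorem 3.3 proves exponential accuracy on every instance, with decay length $O(1+2^n\kappa^2)$. In that model, therefore, the Imry–Ma exponent is correct as $\sigma\to0$, but the worst-case prefactor is exponential in $n$.

The lower bound stores one bit in the choice between two symmetric families of schedules. Within each family the optimizer has many choices at every dyadic time scale. Taking the best of many choices reduces fluctuations, and doing so at every scale nearly cancels their growth in time. The two families therefore remain almost tied for a very long period.

Earlier results on loss of memory in discrete problems include the theory of forecast horizons [5], qualitative coupling theorems for random max-plus products [12, 13], and correlation decay when the noise is strong relative to the interactions [8]. We know of no earlier superpolynomial lower bound for a polynomial ratio $\kappa$.

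Several of our tools are borrowed. The recursion in section 2.1 is the zero-temperature hierarchical polymer of Derrida and Griffiths [7], whose fluctuation exponent was observed to decrease with the branching number. Our analysis of it through tail ratios is in the spirit of [3]. To fit it into a small program we use a standard hashing argument and Nisan's generator [15]. The upper bound combines a Gaussian change of measure with a monotone coupling of the kind used for competing growth models [9].

Section 2 constructs the instance, and section 3 proves the two bounds. Section 4 transfers the lower bound to a model coupled in time only by start-up costs. Two routine proofs appear in Appendix A.

## 2. A binary problem with long memory

The construction needs only the following properties of the noise, which hold in both models.

**Assumption 2.1.** The random functions $\eta_k$ are independent and identically distributed, and

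(a) the function $x\mapsto\eta_k(\mathbf 1-x)$ has the same law as $\eta_k$;

(b) $\mathbb E\exp(\eta_k(x)^2/(4n\sigma^2))\le2$ for every $x$;

(c) $\eta_k(x)-\eta_k(y)$ has no atoms when $x\ne y$.

By (c), almost surely no two schedules have equal cost, so (1.1) has a unique solution $x^*$. To *reflect* the noise on a set of periods means to replace $\eta_k(x)$ by $\eta_k(\mathbf 1-x)$ there. By (a), reflection preserves the law of the noise. We call $-\eta_k(x)$ the *reward* of state $x$.

### 2.1. A hierarchical subproblem

Fix integers $d,H\ge1$, and set

$$
r=12d,\qquad p=2^{-r},\qquad b=2^{4r}=p^{-4},\qquad T=2^H,\qquad q=4rH.
$$

A *block of height $h$* is a dyadic interval of $2^h$ positions in $\{0,\dots,T-1\}$. An *address* is a string $a=(a_1,\dots,a_H)\in\{0,1\}^q$ whose digits $a_h$ each take $b$ values. A sequence of addresses is *admissible* if, for each $h$, the digit $a_h$ is constant on every block of height $h$.

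A *node* $\nu$ consists of a block $I$ of height $h$ and values of the digits $a_{h+1},\dots,a_H$. The nodes of height zero, called leaves, are the pairs $(\tau,a)$ of a position and an address. There are at most $2^{2q}$ leaves and at most $2^{2q+1}$ nodes.

Suppose each leaf has a real value. Let $X_\nu$ be the largest sum of leaf values along an admissible sequence on $I$ with the prescribed upper digits. If $I'$ and $I''$ are the halves of $I$, then

$$
X_{(I,a_{h+1:H})}=\max_{a_h}\big(X_{(I',a_{h:H})}+X_{(I'',a_{h:H})}\big). \tag{2.1}
$$

The $2b$ nodes on the right have disjoint sets of leaves. We show that this recursion nearly preserves geometric decay of the upper tail.

**Definition 2.2.** For a random variable $X$ without atoms, let $\bar F_X(u)=\mathbb P(X>u)$ and $m_X=\min\{u:\bar F_X(u)\le p\}$. We call $X$ *$(w,\rho)$-regular* if

$$
\bar F_X(u+w)\le\rho\,\bar F_X(u)\qquad\text{for all }u\ge m_X.
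$$

**Lemma 2.3.** *Let $Y,Y'$ be independent and $(w,\rho)$-regular, with $\rho+3/r\le1/2$. Let $X$ be the maximum of $b$ independent copies of $S=Y+Y'$. Then*

(a) *$X$ is $(w,\rho+3/r)$-regular;*

(b) $\mathbb P(X\le m_X-2rw)\le1/4$;

(c) $m_X\le m_Y+m_{Y'}+10rw$.

*Proof.* We first prove that

$$
\bar F_S(u+w)\le(\rho+2/r)\bar F_S(u)\qquad\text{whenever }\bar F_S(u)\le p^3. \tag{2.2}
$$

Choose $y_0<\dots<y_r$ with $\bar F_Y(y_i)=2^{-i}p$. For $0\le i<r$, put $\pi_i=\bar F_Y(y_i)\bar F_{Y'}(u-y_i)$. The events

$$
\{y_i<Y\le y_{i+1},\ Y'>u-y_i\}
$$

are disjoint subsets of $\{S>u\}$ with probabilities $\pi_i/2$. Hence some $i$ satisfies $\pi_i\le2\bar F_S(u)/r$. For this $i$, write $y=y_i$ and $y'=u-y_i$. Then $y\ge m_Y$. Since $\pi_i\le p^3$ and $\bar F_Y(y)\ge p^2$, we also have $y'\ge m_{Y'}$.

If $Y'\le y'$, then $u-Y'\ge m_Y$. Conditioning on $Y'$ and using the regularity of $Y$ gives

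$$
\mathbb P(S>u+w,\ Y'\le y')\le\rho\,\mathbb P(S>u,\ Y'\le y').
$$

The same inequality holds with $\{Y\le y\}$ in place of $\{Y'\le y'\}$. The events on the right sides of these two inequalities are disjoint, because $y+y'=u$. The remaining case, $Y>y$ and $Y'>y'$, has probability $\pi_i$. Adding the three contributions proves (2.2).

For (a), let $u\ge m_X$. Since $1-\bar F_X=(1-\bar F_S)^b$,

$$
b\bar F_S(u)\le-\ln(1-\bar F_X(u))\le\frac{\bar F_X(u)}{1-p}\le2p.
$$

Thus $\bar F_S(u)\le p^3$, and (2.2) gives

$$
\bar F_X(u+w)\le b\bar F_S(u+w)\le\frac{\rho+2/r}{1-p}\bar F_X(u)\le(\rho+2/r+p)\bar F_X(u).
$$

This proves (a), since $p\le1/r$.

For (b), choose $u_0$ with $\bar F_S(u_0)=p^3$. Applying (2.2) $2r$ times gives $\bar F_X(u_0+2rw)\le bp^5=p$. Hence $m_X-2rw\le u_0$, while $\mathbb P(X\le u_0)=(1-p^3)^b\le e^{-1/p}\le1/4$.

For (c), regularity gives $\bar F_Y(m_Y+5rw)\le p^6$, and likewise for $Y'$. Therefore $\bar F_X(m_Y+m_{Y'}+10rw)\le2bp^6\le p$. ∎

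The next result says that fluctuations grow at most like the $1/d$ power of the block length.

**Proposition 2.4.** *Suppose the leaf values are independent. Suppose also that the law at leaf $(\tau,a)$ depends only on $\tau$, has no atoms, and is supported in an interval of length $w$. Then there are constants $m_I$ such that, for every node $\nu$ with block $I$ and every integer $t\ge1$,*

$$
\mathbb P\big(|X_\nu-m_I|>20rt\,2^{H/d}w\big)\le2^{-t}.
$$

*Proof.* By (2.1), the law of $X_\nu$ has no atoms and depends only on $I$. Put

$$
m_I=m_{X_\nu},\qquad w_h=2^{\lfloor h/d\rfloor}w,\qquad \rho_h=\frac14+\frac{h\bmod d}{4d}.
$$

We claim that the values at height $h$ are $(w_h,\rho_h)$-regular. At a leaf, $\bar F(u+w)=0$ for $u\ge m_I$. By Lemma 2.3(a), each level increases $\rho$ by at most $3/r=1/(4d)$. When $d$ divides $h$, we use the fact that $(w',1/2)$-regularity implies $(2w',1/4)$-regularity. This proves the claim. In particular,

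$$
\mathbb P(X_\nu>m_I+20rtw_h)\le4^{-t}.
$$

For the lower tail, we prove by induction on $h$ that

$$
\mathbb P(X_\nu\le m_I-5\cdot4^irw_h)\le4^{-4^i}\qquad\text{for all integers }i\ge0. \tag{2.3}
$$

At a leaf the probability is zero. For $h\ge1$ and $i=0$, use Lemma 2.3(b). For $i\ge1$, Lemma 2.3(c) shows that the event in (2.3) forces each of the $b$ sums in (2.1) to be at most $m_{I'}+m_{I''}-10\cdot4^{i-1}rw_h$. In each sum, one summand then lies at least $5\cdot4^{i-1}rw_h$ below its own constant. By induction and independence, the probability is at most $(2\cdot4^{-4^{i-1}})^b\le4^{-4^i}$.

Finally, take $i$ with $t\le4^i<4t$ and add the two tail bounds. ∎

### 2.2. Encoding the subproblem in binary states

Proposition 2.4 asks for $2^q$ independent values per period, whereas linear noise supplies only $n$. We obtain the missing independence by randomizing the encoding of addresses, and we then fix one good encoding. The following theorem keeps its description short.

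**Lemma 2.5** (Nisan [15]). *For every integer $\lambda\ge1$ there is a generator that maps a seed $z$ of $O(\lambda^2)$ bits to strings $G_z(1),\dots,G_z(2^\lambda)\in\{0,1\}^\lambda$ and has the following properties.*

(a) *The string $G_z(i)$ is computable from $(z,i)$ by a Boolean circuit of size $\lambda^{O(1)}$.*

(b) *Suppose an automaton with at most $2^\lambda$ states reads the strings once, in order, with arbitrary position-dependent transitions. Its acceptance probabilities for a uniform seed and for independent uniform strings differ by at most $2^{-\lambda}$.*

Number the leaves in depth-first order of the recursion (2.1). The number of leaf $(\tau,a)$ is obtained by interleaving the digits of $a$ with the bits of $\tau$. Take $\lambda$ to be a sufficiently large constant multiple of $q^2$. Let $G_z(\tau,a)$ denote the first $13q$ bits of the string assigned to this leaf.

Assume that $n\ge15q$. For a matrix $M\in\mathbb F_2^{n\times14q}$, a vector $v\in\mathbb F_2^n$, and a *label* $s\in\{0,1\}$, define the *codeword*

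$$
e(\tau,s,a)=s\mathbf 1+v+M\begin{bmatrix}a\\G_z(\tau,a)\end{bmatrix}\pmod 2. \tag{2.4}
$$

Divide time into *cycles* of $T$ periods, so that period $k$ has position $\tau(k)=(k-1)\bmod T$. Within one cycle, index the noise by position. Let $X^s_\nu$ be the node values when leaf $(\tau,a)$ has the value $-\eta_\tau(e(\tau,s,a))$. Define

$$
R=\max_{\tau,x}|\eta_\tau(x)|,\qquad Z=(H+1)\max\Big\{2R,\ \max|X^s_\nu-X^{s'}_{\nu'}|\Big\}.
$$

The inner maximum runs over all labels $s,s'$ and all pairs of nodes $\nu,\nu'$ with the same block.

**Proposition 2.6.** *Under Assumption 2.1, there exist $M,v,z$ such that $[\mathbf 1\ M]$ has full column rank and*

$$
\mathbb EZ^2\le25\,n^6\,4^{H/d}\sigma^2. \tag{2.5}
$$

*Proof.* Choose $M,v,z$ uniformly and independently. For now, fix the noise. Round the rewards to

$$
y_\tau(x)=\lfloor-T\eta_\tau(x)/R\rfloor\in\{-T,\dots,T\},
$$

and let $\mu_\tau$ be the law of $y_\tau(x)$ for uniform $x\in\{0,1\}^n$. Fix a node $\nu$ with block $I$ and a label $s$. We compare three assignments of leaf values.

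First, let the leaves be independent with laws $\mu_\tau$. Adding an independent uniform $[0,1]$ variable to each leaf removes the atoms and changes each node value by at most $T$. Apply Proposition 2.4 with $w=3T$ and $t=4q$. It shows that the event

$$
|X_\nu-m_I|>241\,rq\,2^{H/d}\,T \tag{2.6}
$$

has probability at most $2^{-4q}$. Here $m_I$ depends only on $I$ and the fixed noise.

Second, give leaf $(\tau,a)$ the value of $y_\tau$ at the point (2.4), but replace each $G_z(\tau,a)$ by an independent uniform string $g$. Given $(M,v)$, the leaves are independent. For one leaf, the $2^{13q}$ points indexed by $g$ are uniform and pairwise independent as functions of $(M,v)$. The conditional law of the leaf is thus the empirical law of $2^{13q}$ pairwise independent samples from $\mu_\tau$. Its expected total variation distance from $\mu_\tau$ is at most

$$
\frac12\sum_y\sqrt{\mu_\tau(y)2^{-13q}}\le\frac12\sqrt{3T\,2^{-13q}}\le2^{-6q}.
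$$

Summing over the leaves shows that (2.6) now has probability at most $2\cdot2^{-4q}$.

Third, use the strings $G_z(\tau,a)$. For fixed $(M,v)$, the event (2.6) can be decided in one pass through the leaves. At each height it suffices to store the best completed sum and the value of a completed first half. These are $O(H)$ integers of magnitude at most $T^2$, which occupy $O(H^2)$ bits. By Lemma 2.5, the probability of (2.6) is at most $3\cdot2^{-4q}$.

Take a union bound over nodes and labels. Except with probability $12\cdot2^{-2q}\le T^{-2}$, none of the events (2.6) occurs. Undoing the rounding then gives $Z/(H+1)\le483\,rq\,2^{H/d}R$. In all cases $Z/(H+1)\le2TR$. Since $(H+1)r\le q/2$, we obtain

$$
\mathbb E_{M,v,z}Z^2\le\big(242\,q^2\,2^{H/d}R\big)^2.
$$

Now average over the noise. Jensen's inequality and Assumption 2.1(b) give

$$
\mathbb ER^2\le4n\sigma^2\ln(2^{n+1}T)\le9n^2\sigma^2.
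$$

Because $q\le n/15$, Markov's inequality shows that at least half of the triples $(M,v,z)$ satisfy (2.5). The rank condition fails with probability at most $2^{14q+1-n}\le1/4$. Some triple therefore has both properties. ∎

Fix such a triple. By the rank condition, a codeword determines its label and its address.

**Definition 2.7.** Set $f_k(x,x')=0$ if

$$
x=e(\tau(k-1),s,a),\qquad x'=e(\tau(k),s,a')
$$

for a common label $s$, with $a_h=a_h'$ whenever $2^h$ does not divide $\tau(k)$. Otherwise set $f_k(x,x')=L$, and call the transition *penalized*.

A schedule without penalties thus keeps one label throughout and follows an admissible address sequence in each cycle.

**Lemma 2.8.** *With these costs, (1.1) is a mixed-integer linear program whose only integer variables are the $x_k$. Each period has $n^{O(1)}$ continuous variables and constraints. The constraint matrix of a period has entries in $\{0,\pm1\}$ and does not depend on $k$.*

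*Proof.* See Appendix A.1. ∎

For cycle $i$, let $X_i^s$ be the value of the node of height $H$ with label $s$. Let $Z_i$ be the corresponding copy of $Z$, and put $D_i=X_i^0-X_i^1$. The pairs $(D_i,Z_i)$ are independent and identically distributed, with $|D_i|\le Z_i$. Reflecting the noise in cycle $i$ exchanges $X_i^0$ and $X_i^1$ and preserves $Z_i$.

**Lemma 2.9.** *Suppose the horizon consists of whole cycles, and that $Z_i\le L/15$ and $|D_1+\dots+D_i|\le L/5$ for every $i$. Then the optimal schedule has no penalized transition, and*

$$
J^*=-\max_s\sum_iX_i^s=-\frac12\sum_i(X_i^0+X_i^1)-\frac12\Big|\sum_iD_i\Big|. \tag{2.7}
$$

*Proof.* Consider a schedule with $j\ge1$ penalized transitions. Call cycle $i$ *broken* if $j_i\ge1$ of these transitions join two of its own periods.

In a broken cycle, at most $Hj_i$ blocks contain a penalized transition. The cycle therefore splits into at most $Hj_i+1\le(H+1)j_i$ maximal blocks that contain none. Let $\underline X_I$ be the minimum of $X_\nu^s$ over both labels and all nodes with block $I$. On each maximal block $I$, the reward of the schedule is at most $\underline X_I+Z_i/(H+1)$. This includes a single period spent at a state that is not a codeword, because of the term $2R$ in the definition of $Z$.

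By (2.1), $\underline X_I\ge\underline X_{I'}+\underline X_{I''}$. The reward in a broken cycle is therefore at most $X_i^0+j_iZ_i$.

An unbroken cycle has a single label $s$ and reward at most $X_i^s$. Any two maximal runs of unbroken cycles with label 1 are separated by a penalized transition. There are thus at most $j+1\le2j$ such runs. On each run, the sum of the $D_i$ has magnitude at most $2L/5$.

The total reward consequently exceeds $\sum_iX_i^0$ by at most $jL/15+4jL/5<jL$. The best penalty-free schedule with label 0 is strictly cheaper, and (2.7) follows. ∎

## 3. Accuracy of temporal decomposition

We use the scheme of [18]. Partition $[1,N]$ into intervals $S_i$. Extend each by $\Omega$ periods on both sides, within the horizon, to obtain a window $F_i$. Solve (1.1) on each window and retain the states on $S_i$. Denote the assembled schedule by $\hat x$.

At a window end inside the horizon, any finite deterministic boundary cost may be added. For example, a guessed preceding state $x^0$ contributes the cost $f_k(x^0,\cdot)$. The lower bound applies to these schemes and to every other method with the same information.

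**Theorem 3.1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, let $\kappa\ge n^4$, and let the noise satisfy Assumption 2.1. Then there exist costs $f_k$ with values in $\{0,L\}$, representable as in Lemma 2.8, and an integer*

$$
\Lambda\ge\kappa^2\exp\Big(c\sqrt{n\min\{n,\log_2\kappa\}}\Big)
$$

*for which the following statements hold.*

(a) *Let $K\ge1$ be an integer, $N=2K\Lambda$, and $k\le K\Lambda$. Every estimate $\hat x_k$, possibly randomized, that is computed from the deterministic data and $\eta_1,\dots,\eta_{K\Lambda}$ satisfies*

$$
\mathbb P(\hat x_k\ne x_k^*)\ge5^{-K}.
$$

(b) *Suppose the noise is linear and $N=3\Lambda$. Let $\hat J$ be any sum of terms, each of which depends on the noise in at most $\Lambda$ consecutive periods. Then*

$$
\mathbb P\Big(|\hat J-J^*|>\frac{\sigma}{200n}\Big)\ge\frac1{20}.
$$

*Proof.* Let $g=\min\{n,\log_2\kappa\}$. Apply section 2 with

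$$
d=4\big\lceil\sqrt{n/g}\,\big\rceil,\qquad H=\lfloor n/(720d)\rfloor.
$$

Then $15q\le n$, $H\ge\sqrt{ng}/5760-1$, and $H/d\le g/11520$. Put

$$
N_0=\Big\lfloor\frac{\kappa^2}{2^{17}n^64^{H/d}}\Big\rfloor,\qquad\Lambda=N_0T.
$$

Since $n^6\le\kappa^{3/2}$ and $4^{H/d}\le\kappa^{1/5760}$, we have $H\ge1$ and $N_0\ge1$ for large $n$. Since $d\ge4$,

$$
\Lambda\ge\frac{\kappa^22^{H/2}}{2^{18}n^6}\ge\kappa^2e^{c\sqrt{ng}}
$$

for suitable $c$ and $n_0$.

Group the cycles into *epochs* of $N_0$ cycles. Call an epoch *quiet* if all its $Z_i$, and all partial sums of its $D_i$ taken from its start, have magnitude at most $L/15$. The $D_i$ are independent and symmetric. By (2.5) and the inequalities of Chebyshev and Kolmogorov, an epoch fails to be quiet with probability at most

$$
\frac{2N_0\,\mathbb EZ^2}{(L/15)^2}\le\frac1{10}.
$$

Reflecting an epoch preserves quietness and negates its sum $\sum D_i$.

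(a) Each half of the horizon contains $K$ epochs. Call a half *balanced* if all its epochs are quiet and its running sum of the $D_i$ lies in $[-L/15,L/15]$ at the end of each epoch. Given the preceding epochs, the next one is quiet and has a sum of sign weakly opposite to the running sum with probability at least $0.45$. A half is therefore balanced with probability at least $0.9\cdot0.45^{K-1}$.

Let $E$ be the event that both halves are balanced, and let $\Delta_1,\Delta_2$ be their sums. On $E$, Lemma 2.9 applies. The state $x_k^*$ is then a codeword with label 0 if $\Delta_1+\Delta_2>0$, and with label 1 if $\Delta_1+\Delta_2<0$.

Almost surely $\Delta_1+\Delta_2\ne0$, because distinct schedules do not tie. By reflection, $\Delta_1-\Delta_2\ne0$ as well. The halves are exchangeable, so the event $E'=E\cap\{|\Delta_2|>|\Delta_1|\}$ has probability $\mathbb P(E)/2$.

Reflecting the second half preserves the law of the noise, the event $E'$, and the estimate $\hat x_k$. On $E'$ it changes the label of $x_k^*$. Hence

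$$
\mathbb P(\hat x_k\ne x_k^*)\ge\tfrac14\mathbb P(E)\ge0.45^{2K}\ge5^{-K}.
$$

(b) Now let $\Delta_1,\Delta_2,\Delta_3$ be the sums of the three epochs. Appendix A.2 shows that

$$
\mathbb P(|\Delta_i|\le\delta)\le n\delta/\sigma\qquad\text{for all }\delta>0. \tag{3.1}
$$

Take $\delta=\sigma/(50n)$. Let $\alpha$ and $\beta$ be the larger and the smaller of $|\Delta_1|$ and $|\Delta_3|$. Let $E$ be the event that all three epochs are quiet, $|\Delta_2|\le\beta$, and $\beta>\delta$. By exchangeability and (3.1),

$$
\mathbb P(E)\ge0.9^3/3-2/50>1/5.
$$

Consider the four noise sequences obtained by reflecting or not reflecting epochs 1 and 3. These operations preserve $E$ and the law of the noise. Form the alternating sum over the four sequences, with a minus sign when exactly one epoch is reflected.

No term of $\hat J$ depends on both epochs, so the alternating sum of $\hat J$ is zero. On $E$, formula (2.7) shows that the alternating sum of $J^*$ has magnitude

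$$
\alpha+\beta-\max\{\alpha-\beta,|\Delta_2|\}\ge\beta>\delta.
$$

At least one of the four sequences therefore has $|\hat J-J^*|>\delta/4$. Such an error thus has probability at least $\mathbb P(E)/4\ge1/20$. ∎

Taking $\kappa=n^4$ in part (b) rules out any integer analogue of [18, Theorem 3.11] whose constant and decay length are polynomial in $n$ and $\kappa$. For comparison, three disjoint windows of length $\Lambda$ estimate $J^*$ to within $2L$ with no overlap at all.

We turn to the upper bound, for arbitrary costs $0\le f_k\le L$. Given a real function $V_0$ on the states, forward dynamic programming computes

$$
U_k(y)=\min_x\{V_{k-1}(x)+f_k(x,y)\},\qquad V_k=U_k+\eta_k.
$$

Any two values of $U_k$ differ by at most $L$. Call the minimizing $x$ the predecessor of $y$, with ties broken in a fixed order.

Partition the states at time zero into two colors, $\mathcal A_0$ and $\mathcal B_0$, and let every later state inherit the color of its predecessor. The resulting classes $\mathcal A_k,\mathcal B_k$ depend only on the noise before time $k$.

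**Lemma 3.2.** *Suppose the noise is statewise, and let $B=\lceil9\cdot2^n\kappa^2\rceil$. For every $V_0$ and every initial coloring, only one color remains at time $B+1$ with probability at least $1/6$.*

*Proof.* Put $t=3L/B$. Run a second recursion, marked by primes, from the same initial data and with noise

$$
\eta_k'=\eta_k-t\,\mathbf 1_{\mathcal A_k'},\qquad1\le k\le B.
$$

We claim that, for $0\le k\le B$,

$$
V_k'\le V_k-tk\ \text{ on }\mathcal A_k,\qquad V_k'\ge V_k\ \text{ on }\mathcal B_k'. \tag{3.2}
$$

This is clear for $k=0$. Suppose it holds at time $k-1$. Use the unprimed predecessor for a state in $\mathcal A_k$ and the primed predecessor for a state in $\mathcal B_k'$. This gives

$$
U_k'\le U_k-t(k-1)\ \text{ on }\mathcal A_k,\qquad U_k'\ge U_k\ \text{ on }\mathcal B_k'. \tag{3.3}
$$

For $k\ge2$, no state can satisfy both inequalities, so $\mathcal A_k\subset\mathcal A_k'$. For $k=1$ the two sets coincide. Adding the noise to (3.3) now proves (3.2) at time $k$.

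The inequalities (3.3) also hold at $k=B+1$. If there were states $y\in\mathcal A_{B+1}$ and $y'\in\mathcal B_{B+1}'$, we would have

$$
U_{B+1}'(y')-U_{B+1}'(y)\ge tB-L=2L,
$$

which is impossible. Thus $\mathcal A_{B+1}\ne\emptyset$ implies $\mathcal B_{B+1}'=\emptyset$.

Each shift is determined by the past. The law of $\eta'$ therefore has density

$$
\Phi(\eta)=\prod_{k=1}^B\exp\Big(-\frac t{\sigma^2}\sum_{x\in\mathcal A_k}\eta_k(x)-\frac{t^2|\mathcal A_k|}{2\sigma^2}\Big)
$$

with respect to the law of $\eta$. Successive conditioning gives $\mathbb E\Phi^2\le\exp(Bt^22^n/\sigma^2)\le e$. By the Cauchy–Schwarz inequality,

$$
\mathbb P(\mathcal A_{B+1}\ne\emptyset)^2\le\big(\mathbb E[\Phi\,\mathbf 1_{\{\mathcal B_{B+1}=\emptyset\}}]\big)^2\le e\,\mathbb P(\mathcal B_{B+1}=\emptyset).
$$

The same bound holds with the colors exchanged. The two survival probabilities sum to at least one, and the two extinction events are disjoint. Their total probability is therefore at least $1/(2e)>1/6$. ∎

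**Theorem 3.3.** *Suppose the noise is statewise, and let $B=\lceil9\cdot2^n\kappa^2\rceil$. For all deterministic costs $0\le f_k\le L$ and every period $k$, the temporal decomposition satisfies*

$$
\mathbb P(\hat x_k\ne x_k^*)\le2n\,(5/6)^{\lfloor\Omega/(B+1)\rfloor}.
$$

*In particular, for $0<\varepsilon\le1/2$, an overlap of $O\big((1+2^n\kappa^2)\log(nN/\varepsilon)\big)$ recovers the entire optimal schedule with probability at least $1-\varepsilon$.*

*Proof.* Let $k\in S_i$. The restriction of $x^*$ to $F_i$ solves the window problem whose boundary costs are the true optimal costs of the past and the future. We replace these, one at a time, by the boundary costs of the decomposition. No replacement is needed at an end of the horizon.

Start with the right end. Run the forward recursion with the true past, and color the states at time $k$ by one of their $n$ bits. The function $V_k$ is independent of the later noise. Apply Lemma 3.2 conditionally on successive groups of $B+1$ periods. Both colors survive to time $k+\Omega$ with probability at most $(5/6)^{\lfloor\Omega/(B+1)\rfloor}$.

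If only one color survives for each of the $n$ bits, then all predecessor paths from time $k+\Omega$ pass through the same state at time $k$. Changing the right boundary cost cannot change that state.

For the left end, apply the same argument in reversed time, starting from the new deterministic right boundary cost. A union bound over bits and ends proves the first statement. A union bound over $k$ proves the second. ∎

For a given noise model, define the *worst-case decay length* $\ell(n,\kappa)$ as the infimum of those $\ell$ for which a bound

$$
\mathbb P(\hat x_k\ne x_k^*)\le C(n,\kappa,\ell)\,e^{-\Omega/\ell}
$$

holds for all instances, horizons, decompositions, and periods.

**Corollary 3.4.** *There is an absolute constant $c'>0$ such that, for statewise noise, all sufficiently large $n$, and all $\kappa\ge2^n$,*

$$
2^{c'n}\kappa^2\le\ell(n,\kappa)\le66\cdot2^n\kappa^2.
$$

*The lower bound also holds for linear noise.*

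*Proof.* Theorem 3.3 gives $\ell(n,\kappa)\le6(B+1)\le66\cdot2^n\kappa^2$. For the lower bound, take $S_1=\{1\}$ and $\Omega=K\Lambda-1$ in Theorem 3.1(a). Letting $K\to\infty$ gives $\ell(n,\kappa)\ge\Lambda/\ln5$. ∎

## 4. A commitment model with start-up costs

The transition costs of Definition 2.7 couple many variables across periods. The obstruction persists under the simplest temporal coupling found in production cost models.

**Proposition 4.1.** *For all sufficiently large $n$ and all $\kappa\ge n^4$, there is a commitment problem with $6n$ units and $n^{O(1)}$ linear constraints per period such that*

(a) *periods are coupled only by a start-up cost of $2L$ for each unit;*

(b) *the running cost of each unit in each period has an independent $\mathcal N(0,\sigma^2/4)$ perturbation;*

(c) *every method that sees only the first $\Lambda$ periods of the noise misses the optimal first commitment with probability at least $1/6$, where $\Lambda$ is as in Theorem 3.1.*

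*Proof.* Take the instance of Theorem 3.1 for linear noise, with $N=2\Lambda$. Use $N+1$ periods and three banks of $n$ pairs of units, all initially off. For $1\le k\le N$, bank $k\bmod3$ is in use during periods $k$ and $k+1$. A bank in use must have exactly one unit of each pair on, so it represents a binary vector. A bank not in use must be off.

Let $x_k$ and $x_k'$ be the vectors represented by bank $k\bmod 3$ in periods $k$ and $k+1$. For $2\le k\le N$, charge $f_k(x_{k-1}',x_k)$ in period $k$. This cost and all the constraints involve variables of one period only.

The number of start-ups is $nN+\sum_k\|x_k-x_k'\|_1$. Suppose that every perturbation has magnitude less than $L/2$. If $\|x_k-x_k'\|_1=j\ge1$, replacing $x_k'$ by $x_k$ saves $2Lj$ in start-up costs and adds less than $L+Lj$ elsewhere. Hence the optimal schedule has $x_k'=x_k$ for all $k$.

Among schedules with $x_k'=x_k$, the cost coefficient of each bit is a signed sum of four independent perturbations, and so has law $\mathcal N(0,\sigma^2)$. Up to a term independent of the decisions, this restricted problem is (1.1) with linear noise. The observations of the method, together with $\xi_1,\dots,\xi_\Lambda$, are independent of the $\xi_k$ with $k>\Lambda$. Theorem 3.1(a) therefore applies with $K=1$.

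Finally, $\Lambda\le2^n\kappa^2$. The probability that some perturbation has magnitude at least $L/2$ is at most $12n(2\Lambda+1)e^{-\kappa^2/2}$, which is below $1/30$ for large $n$. The error probability is thus at least $1/5-1/30=1/6$. ∎

## 5. Conclusions

With binary states, one-step controllability and random costs on all binary variables do not guarantee that a polynomial overlap suffices. This remains true for programs of polynomial size per period, with polynomially bounded penalties, that are coupled in time only by start-up costs. Under statewise Gaussian noise the decomposition is always exponentially accurate, and for $\kappa\ge2^n$ its worst-case decay length is $2^{\Theta(n)}\kappa^2$.

The lower bound is a worst-case, asymptotic statement. Its constraints within a period are artificial, its auxiliary continuous variables are unperturbed, and its constants are far from practical sizes. It shows that a polynomial guarantee for the method of [1] must use more of the structure of power systems, or noise that is stronger relative to the penalties.

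Two questions remain open. We have not proved an upper bound of order $2^{O(n)}\kappa^2$ for linear noise. For statewise noise with $\kappa\ge n^4$ polynomial in $n$, the worst-case decay length is located only between $\exp(c\sqrt{n\log n})$ and $2^nn^{O(1)}$.

## Appendix A. Proofs of results in sections 2 and 3

**A.1. Proof of Lemma 2.8.** Apply a left inverse of $[\mathbf 1\ M]$ to $x+v$ over $\mathbb F_2$. This gives the only possible label and address of $x$. Recomputing (2.4), with the circuit of Lemma 2.5(a), tests whether $x$ is a codeword at a given position. Thus $f_k(x,x')/L$ is computed by one circuit of size $n^{O(1)}$, whose inputs are $x$, $x'$, and the bits of $\tau(k)$.

Introduce a continuous variable for each gate. Represent a NOT gate by $y=1-y'$. Represent an AND gate with distinct inputs by

$$
y\ge0,\qquad y\le y',\qquad y\le y'',\qquad y\ge y'+y''-1.
$$

For binary inputs, these constraints force every gate to take its Boolean value. Give the output gate the cost $L$. The bits of $\tau(k)$ enter only the right-hand side. ∎

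**A.2. Proof of (3.1).** This is the standard isolation argument; see [2]. Consider the penalty-free schedules on one epoch. The best schedule with label 0 and the best with label 1 differ in some bit $j$ of their first state, and one of the two is best overall.

If $|\Delta_i|\le\delta$, then the best rewards with this bit fixed to 0 and to 1 differ by at most $\delta$. For each fixed $j$, given all other noise coordinates, this confines the Gaussian coefficient of that bit to an interval of length $2\delta$. Such an interval has probability at most $2\delta/(\sqrt{2\pi}\sigma)\le\delta/\sigma$. Summing over the $n$ bits proves (3.1). ∎

## References

[1] C. Barrows, M. Hummon, W. B. Jones, and E. T. Hale, *Time Domain Partitioning of Electricity Production Cost Simulations*, Technical report, National Renewable Energy Laboratory, 2014.

[2] R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

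[3] M. Bramson and O. Zeitouni, *Tightness for a family of recursion equations*, Ann. Probab., 37 (2009), pp. 615–653.

[4] T. Brunsch, K. Cornelissen, B. Manthey, and H. Röglin, *Smoothed analysis of belief propagation for minimum-cost flow and matching*, arXiv:1211.3299, 2012.

[5] S. Chand, V. N. Hsu, and S. Sethi, *Forecast, solution, and rolling horizons in operations management problems: A classified bibliography*, Manuf. Serv. Oper. Manag., 4 (2002), pp. 25–43.

[6] P. Dario, M. Harel, and R. Peled, *Quantitative disorder effects in low-dimensional spin systems*, arXiv:2101.01711, 2021.

[7] B. Derrida and R. B. Griffiths, *Directed polymers on disordered hierarchical lattices*, Europhys. Lett., 8 (1989), pp. 111–116.

[8] D. Gamarnik, D. A. Goldberg, and T. Weber, *Correlation decay in random decision networks*, Math. Oper. Res., 39 (2014), pp. 229–261.

[9] O. Häggström and R. Pemantle, *Absence of mutual unbounded growth for almost all parameter values in the two-type Richardson model*, Stochastic Process. Appl., 90 (2000), pp. 207–222.

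[10] Y. Imry and S.-K. Ma, *Random-field instability of the ordered state of continuous symmetry*, Phys. Rev. Lett., 35 (1975), pp. 1399–1401.

[11] K. Kim, A. Botterud, and F. Qiu, *Temporal decomposition for improved unit commitment in power system production cost modeling*, IEEE Trans. Power Syst., 33 (2018), pp. 5276–5287.

[12] J. Mairesse, *Products of irreducible random matrices in the (max,+) algebra*, Adv. Appl. Probab., 29 (1997), pp. 444–477.

[13] G. Merlet, *Memory loss property for products of random matrices in the max-plus algebra*, Math. Oper. Res., 35 (2010), pp. 160–172.

[14] S. Na and M. Anitescu, *Exponential decay in the sensitivity analysis of nonlinear dynamic programming*, SIAM J. Optim., 30 (2020), pp. 1527–1554.

[15] N. Nisan, *Pseudorandom generators for space-bounded computation*, Combinatorica, 12 (1992), pp. 449–461.

[16] S. Shin, M. Anitescu, and V. M. Zavala, *Exponential decay of sensitivity in graph-structured nonlinear programs*, SIAM J. Optim., 32 (2022), pp. 1156–1183.

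[17] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.

[18] W. Xu and M. Anitescu, *Exponentially accurate temporal decomposition for long-horizon linear-quadratic dynamic optimization*, SIAM J. Optim., 28 (2018), pp. 2541–2573.
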